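# Removing the log n from Robust Fault-Tolerant k-Median and Robust k-Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust $k$-median we are given an $n$-point metric and $m$ client sets, and we open $k$ facilities to minimize the largest connection cost of a set. Anthony, Goyal, Gupta and Nagarajan gave $O(\log m+\log n)$-approximations for this problem and for its fault-tolerant and $k$-tree versions. Makarychev and Vakilian improved the ratio to $O(\log m/\log\log m)$ when each client connects directly to one facility.

We give a deterministic polynomial-time $O(\log m/\log\log m)$-approximation when every client specifies its own number of facilities, and we obtain the same ratio for robust $k$-tree. Both ratios are optimal up to constant factors unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. They follow from one rounding theorem. We also show that the projection property of Anthony et al. is not enough to remove the $\log n$ term when the objective is given by a value oracle.

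## 1 Introduction

A $k$-facility location problem asks for a set $F$ of $k$ points in a metric space $(V,d)$, with $|V|=n$, that minimizes the cost $\Phi(F\mid S)$ of serving a client set $S$. Suppose $F$ must be fixed while any of the scenarios $S_1,\dots,S_m$ may still occur, and write $\Phi_i(F)=\Phi(F\mid S_i)$. The *robust* problem minimizes $\max_i\Phi_i(F)$. The *stochastic* problem minimizes $\sum_i p_i\Phi_i(F)$ for given probabilities $p_i$.

Anthony, Goyal, Gupta and Nagarajan [1] gave an $O(\log m+\log k)$-approximation for robust $k$-median. They extended it, with ratio $O(\log m+\log n)$, to objectives with a "projection" property. These include *fault-tolerant $k$-median*, where each client has a requirement $r$ and pays for its $r$ nearest facilities. They also include *$k$-tree*, where the clients are joined to the facilities by a cheapest forest.

For plain robust $k$-median the right ratio in terms of $m$ is now known to be $\Theta(\log m/\log\log m)$ [2, 12]. For the two extensions, the bound of [1] has to our knowledge remained the best for general $m$. We close both gaps.

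### 1.1 Our Results and Techniques

Throughout, $O(\log m/\log\log m)$ means $O(1)$ for bounded $m$.

**Theorem 1.1 (Robust $k$-Median with Requirements).** There is a deterministic polynomial-time $O(\log m/\log\log m)$-approximation for robust fault-tolerant $k$-median. Clients may have arbitrary nonnegative weights and arbitrary requirements in $\{1,\dots,k\}$, and both may depend on the scenario.

The known rounding for robust $k$-median closes facilities independently, and each closure costs $O(\mathrm{Opt})$. With unequal requirements, one missing facility can hurt clients at many nested distance scales. Each scale may be affordable while their sum is not. We therefore choose entire paths in a tree of clusters, and allow only paths that are affordable in every scenario. An auxiliary linear program either supplies enough such paths or cuts off the current fractional solution.

The rounding uses only two properties of the objective: a linear relaxation (P1), and a locality property (P2) with a parameter $\alpha$. Both are defined in Section 3.

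**Theorem 1.2 (General Framework).** Every location problem satisfying (P1) and (P2) has a deterministic polynomial-time $O(\alpha\log m/\log\log m)$-approximation for its robust version, and an $O(\alpha)$-approximation for its stochastic version.

**Theorem 1.3 (Applications).** The properties hold with $\alpha=O(1)$ for $k$-tree, for fault-tolerant $k$-median with distances raised to any fixed positive integer power, and for nonnegative combinations of these objectives.

On a uniform metric, $k$-tree and $k$-median coincide. Robust $k$-median on uniform metrics has no polynomial-time $o(\log m/\log\log m)$-approximation unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$ [2, Theorem 11]. Under this assumption our robust ratios are tight up to constants.

The last result explains why a new property is needed.

**Theorem 1.4 (Limit of Projection).** There are monotone single-scenario objectives with the $3$-projection property of [1] on which every algorithm making $2^{o(n)}$ value queries has ratio $\Omega(\log n)$.

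Unlike the algorithms of [1], ours use linear programming and treat one value of $k$ at a time. The constants are large. For unit requirements we match the ratio of [12], and we do not improve the capacitated result of [1].

**Roadmap.** Section 2 proves Theorem 1.1. Section 3 states the framework, Section 4 gives the applications, and Section 5 proves Theorem 1.4.

### 1.2 Other Related Work

Robust $k$-median is also called socially fair $k$-median. Makarychev and Vakilian [12] obtained the tight ratio by adding constraints that forbid expensive closures to the filtering method of Charikar et al. [4]. Constant ratios are possible with extra facilities, or in time exponential in $m$ or $k$ [6, 9].

Hajiaghayi et al. [11] gave a constant approximation for fault-tolerant $k$-median with one scenario. Summing the scenarios turns this into an $O(m)$-approximation for the robust problem. We take two ideas from that work: bundling fractional facilities into units, and treating isolated, nearly integral balls as a laminar family. Gørtz and Nagarajan [8] gave a constant approximation for the sum of a $k$-median and a $k$-tree objective.

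Using a failed rounding to generate a cut is due to Carr et al. [3], and was applied to fair clustering in [5]. We also use pessimistic estimators [13], moat packing [7], and a hidden-set lower bound in the style of [14].

## 2 The Robust k-Median Problem with Requirements

A client is a triple $(v,r,\omega)$ consisting of a location, a requirement and a weight. Let $d_h(v,F)$ be the distance from $v$ to the $h$-th nearest point of $F$, and let $B(v,s)\subseteq V$ be the closed ball of radius $s$. A *fractional solution* is a vector $y\in[0,1]^V$ with $y(V)=k$. Define

$$\Phi_i(F)=\sum_{(v,r,\omega)\in S_i}\omega\sum_{h\le r}d_h(v,F),\qquad g_i(y)=\sum_{(v,r,\omega)\in S_i}\omega\int_0^\infty\big(r-y(B(v,s))\big)^+ds .$$

The function $g_i$ is convex and piecewise linear, and $g_i(\mathbf 1_F)=\Phi_i(F)$. For $1\le h\le k$, let

$$R_h(v)=\min\{s\ge0:\ y(B(v,s))\ge h-1/6\}.$$

If $s<R_h(v)$ for exactly $j\ge1$ indices $h\le r$, the integrand exceeds $j-5/6\ge j/6$. Hence

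$$\sum_{(v,r,\omega)\in S_i}\omega\sum_{h\le r}R_h(v)\le 6g_i(y).\tag{2.1}$$

### 2.1 A Warm Up: the Uniform Metric

For motivation, take a uniform metric with unit requirements, and suppose that every $y_v\ge5/6$. The deficits $1-y_v$ sum to $n-k$. Greedily form groups of total deficit in $[1/2,1)$. There are at least $n-k$ of them.

Close one vertex in each group, independently and with probability proportional to its deficit. Each vertex is closed with probability at most twice its deficit. If no single closure costs more than $\mathrm{Opt}$, a Chernoff bound gives the desired ratio.

In general we form such groups at every distance scale. A group may then have to close a facility that belongs to a group at a smaller scale.

### 2.2 Tokens and Groups

Fix a fractional solution $y$. Let $K$ be the absolute constant of Lemma 2.7, and let $\rho_0$ be the smallest positive distance in $V$ divided by $2K$.

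The algorithm runs in rounds $\rho=\rho_0,20\rho_0,20^2\rho_0,\dots$. It turns *free mass* on $V$, initially $y$, into *tokens*, which are tentative facilities. A token created in round $\rho$ is a new point of the metric, attached to an *anchor* in $V$ by a pendant edge of length $\rho$.

A token is either *permanent* or belongs to a group, and a group is either *live* or *settled*. Each token $f$ in a group has a *deficit* $z_f\ge0$. We write $z(G)=\sum_{f\in G}z_f$.

> **Algorithm I: round $\rho$**
>
> 1. **Merge.** While two live groups are within distance $8\rho$, unite them. If the union $G$ has $z(G)\ge1/2$, settle it and place $1-z(G)$ free mass at the anchor of one of its tokens.
> 2. **Bundle.** While some $B(u,2\rho)$ holds free mass at least $1$, remove one unit from it and create a permanent token anchored at $u$.
> 3. **Fill.** While a vertex with free mass is within $4\rho$ of a live group, reduce that mass and the group's total deficit equally until one is zero. Spread the reduction over the group's tokens arbitrarily. If the deficit reaches zero, dissolve the group and make its tokens permanent.
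> 4. **Seed.** While some $B(u,2\rho)$ holds free mass $\varphi\ge5/6$, remove that mass. Create a token anchored at $u$, with deficit $1-\varphi$, as a new live group.

Every deficit is at most $1/6$. A live group has $0<z(G)<1/2$. A settled group has $1/2\le z(G)<1$, contains at least three tokens, and never changes again. Every group existing in round $\rho$ is connected by hops of length at most $8\rho$. Each step preserves

$$\#\text{tokens}-\#\text{settled groups}-\sum_{G\text{ live}}z(G)+\text{free mass}=k .$$

In particular, there are never more than $3k/2$ tokens.

Consider the first round with $\rho\ge\operatorname{diam}(V)$. After Step 3 there is either one live group and no free mass, or no live group and less than one unit of free mass. Since $k$ is an integer, neither a live group nor free mass remains, and all later rounds do nothing. So the algorithm takes polynomial time.

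Let $C$ be the final set of tokens. Deleting one token per settled group leaves exactly $k$ tokens. Let $T(v,s)$ be the set of tokens of $C$ within distance $s$ of $v$. For $U\subseteq C$, put

$$\nu(U)=|U|-\#\{\text{final settled groups meeting }U\}.$$

At any moment of the algorithm, for a set $U$ of existing tokens, put

$$\operatorname{val}(U)=|U|-\#\{\text{current groups meeting }U\}+\sum_{G\subseteq U,\ G\text{ live}}(1-z(G)).$$

Both functions are nondecreasing in $U$. Groups only merge or dissolve, so the first two terms of $\operatorname{val}(U)$ total at most $\nu(U)$.

**Lemma 2.1.** For every $v\in V$ and every round $\rho$:

(a) At the end of round $\rho$, let $U$ be the set of existing tokens within $18\rho$ of $v$. Then $y(B(v,\rho))$ is at most $\operatorname{val}(U)$ plus the free mass in $B(v,2\rho)$.

(b) $\nu(T(v,18\rho))>y(B(v,\rho))-1$.

*Proof.* We maintain a token set $U$ and a portion $\mu$ of the free mass with $\operatorname{val}(U)+|\mu|\ge y(B(v,\rho))$. Initially $U$ is empty and $\mu$ is the restriction of $y$ to $B(v,\rho)$. In a round $\rho'\le\rho$ we update them as follows.

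*Merge.* Consider a group $G$ that results from this step and meets $U$. If $G\subseteq U$, add to $\mu$ any mass that $G$ releases. The total is then unchanged. Otherwise, the parts of $G$ contributed at most $|G\cap U|$ to $\operatorname{val}(U)$. Add to $U$ a token of $G\setminus U$ within $8\rho'$ of $U$. Now $G$ contributes at least as much as its parts did.

*Bundle and Seed.* If a new token consumes part of $\mu$, add it to $U$. It contributes the whole mass that it consumed.

*Fill.* Suppose $G$ absorbs part of $\mu$, necessarily less than one unit.

- If $G\subseteq U$, its contribution grows by at least that amount.
- If $G$ is a singleton outside $U$, add it to $U$, with the same effect.
- Otherwise raise its contribution by at least $1$. If $G$ meets $U$, add a token of $G\setminus U$ within $8\rho'$ of $U$. If not, add two tokens of $G$ within $12\rho'$ of the absorbed mass.

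If $U$ and $\mu$ start the round within distance $s$ of $v$, then $\mu$ stays within $s$ and $U$ stays within $s+16\rho'$. Since $\sum_{\rho'<\rho}16\rho'<\rho$, both start round $\rho$ within $2\rho$ of $v$. This proves (a).

For (b), consider the moment after Step 2 of round $\rho$. Here $|\mu|<1$. If no live group meets $U$, then $\operatorname{val}(U)\le\nu(U)$ and we are done.

Otherwise let $G$ be a live group meeting $U$. Every such group has a token within $2\rho$ of $v$. By Step 1, $G$ is the only live group within $6\rho$ of $v$. So it is the only one meeting $U$, and the only one that can absorb part of $\mu$. After Step 3, either $\mu=0$ or $G$ has dissolved. In both cases $\operatorname{val}(U)+|\mu|<\nu(U)+1$. ∎

From now on, "group" means a final settled group.

### 2.3 The Cluster Tree

For $\emptyset\ne L\subsetneq C$, let $\lambda_L=d(L,C\setminus L)/1000$. Call $L$ a *cluster* if $L$ together with its anchors has diameter at most $\lambda_L/4$. For a cluster $L$, fix one of its anchors $a_L$ and put $B_L=B(a_L,\lambda_L)$.

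If two clusters intersect, the one of smaller diameter lies inside the other. Disjoint clusters have disjoint balls. For clusters $L\subsetneq L'$ we have $1000\lambda_L\le\lambda_{L'}/4$, and therefore

$$\lambda_L\le\lambda_{L'}/1000,\qquad B_L\subseteq B(a_{L'},\lambda_{L'}/2).\tag{2.2}$$

The clusters, the singletons and $C$ are the *nodes* of a tree rooted at $C$. For a singleton that is not a cluster, set $B_L=\emptyset$. Let $b_L$ be $|L|$ minus the number of groups contained in $L$. A group *straddles* $L$ if it meets both $L$ and $C\setminus L$.

**Lemma 2.2.** At most one group straddles a cluster $L$, and $y(B_L)<b_L+5/6$. If $G$ straddles $L$, then $y(B_L)\le b_L-z(G\cap L)$.

*Proof.* Take the round with $\lambda_L\le\rho<20\lambda_L$. All tokens of $L$ were created earlier, since their pendant edges are shorter than $\rho$. All other tokens are farther than $18\rho$ from $a_L$ and farther than $8\rho$ from $L$.

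So at the end of this round, every live or settled group meeting $L$ lies inside $L$, and at most one of them is live. That one can be settled later only after merging with tokens outside $L$. This proves the first claim. It also shows that $\operatorname{val}(L)$ now equals $b_L$ minus the deficit of the live group, if there is one.

By Step 4, the free mass in $B(a_L,2\rho)$ is less than $5/6$. By Step 3, it is zero if the live group exists. Apply Lemma 2.1(a), and note that deficits never increase. ∎

We now introduce the terms used in the rounding.

- The *share* of a node $L$ is $\sigma_L=z(G\cap L)/z(G)$ if a group $G$ straddles $L$, and $0$ otherwise.
- The node $L$ is *heavy* (for $G$) if $\sigma_L>1/3$. Singletons are never heavy.
- The *target* $t_L$ is $b_L-1$ if $L$ is heavy, and $b_L$ otherwise.
- The *home* of $G$ is the smallest node containing $G$.
- The *gates* of $G$ are the maximal non-heavy nodes that $G$ straddles.
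- A *fork* of $G$ is a node with two children that are heavy for $G$.

The gates of $G$ are disjoint and their shares sum to $1$. The nodes strictly between a gate of $G$ and its home are heavy for $G$, so they are not gates of any group. A group has at most one fork, since two forks would give three disjoint nodes of share greater than $1/3$.

Lemma 2.2 and $z(G)\ge1/2$ give

$$y(B_L)<t_L+5/6\ \text{ for every cluster},\qquad t_L-y(B_L)\ge\sigma_L/2\ \text{ for every gate}.\tag{2.3}$$

For a gate that is not a cluster, the second inequality holds because $t_L=1$ and $B_L=\emptyset$.

If $L$ is neither a singleton nor a fork, then

$$t_L\le\sum_{L'\text{ child of }L}t_{L'}.\tag{2.4}$$

Indeed, $\sum_{L'}b_{L'}-b_L$ counts the groups whose home is $L$. The heavy children of $L$ belong to distinct groups. Each of these groups has home $L$, except possibly one that straddles $L$, and in that case $L$ is heavy.

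### 2.4 Choosing the Tokens to Delete

Suppose we are given $\Lambda>0$ and weights $w_{iL}\ge0$ for each scenario $i$ and cluster $L$. All other nodes have weight zero. The *shortage* of a $k$-set $F$ at $L$ is $s_L(F)=(t_L-|F\cap B_L|)^+$. Call $F$ *good* if $\sum_Lw_{iL}s_L(F)\le\Lambda$ for all $i$.

A *route* is a downward path in the tree that starts at a gate and ends at the first singleton or fork it meets. It may consist of one node. A route $\pi$ is *safe* if $w_i(\pi):=\sum_{L\in\pi}w_{iL}\le\Lambda$ for every $i$. Consider the following system, with one flow variable $p_\pi\ge0$ for each of the polynomially many safe routes:

$$\sum_{\pi\ni L}p_\pi\ge t_L-y(B_L)\quad\text{for all gates }L,\qquad \sum_\pi p_\pi w_i(\pi)\le\Lambda\quad\text{for all }i.\tag{2.5}$$

**Lemma 2.3.** Keep the tree and the targets fixed. If $F$ is good, then (2.5) is feasible with $\mathbf 1_F$ in place of $y$.

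*Proof.* Build a multiset of routes from the top down, with at most $s_L(F)$ routes through each node $L$. At a gate $L$, start new routes until exactly $s_L(F)$ pass through it.

Consider a non-root node $L$ that is neither a singleton nor a fork. The balls of its children are disjoint subsets of $B_L$. By (2.4), their shortages therefore sum to at least $s_L(F)$, so all routes through $L$ can be continued.

The total weight of these routes in scenario $i$ is at most $\sum_Lw_{iL}s_L(F)\le\Lambda$. In particular, each of them is safe. ∎

Put $M=m+15$ and $\beta=7\ln M/\ln\ln M$.

**Lemma 2.4.** If (2.5) is feasible, we can choose node-disjoint routes in polynomial time with the following properties.

- A group without a fork has one *primary* route, starting at one of its gates.
- A group with a fork has a *primary* route and a *spare* route. They start at gates of the group lying under different heavy children of the fork.
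- In every scenario the chosen routes have total weight at most $\beta\Lambda$.

*Proof.* We first trim the flow, treating the gates from the top down. Let $\iota_L$ be the flow through a gate $L$ on routes that start above $L$. By (2.3), the total flow through $L$ is at least $\sigma_L/2$. Keep $(\sigma_L/2-\iota_L)^+$ of the flow starting at $L$. Shorten the routes carrying the rest so that they start at their next gate, and discard them if there is none.

Trimming keeps routes safe, does not increase weights, and preserves the flow through lower gates. The flow through $L$ becomes $\max(\iota_L,\sigma_L/2)$. Since $\iota_L$ is at most the flow through the nearest gate above, induction shows that every gate carries at most $1/6$. Hence so does every node.

Now process the groups, with higher homes first. A route that enters a gate of $G$ from above must pass through the home of $G$.

Suppose $G$ has no fork. The flow starting at its gates is at least $1/2-1/6$. At most one previously chosen route passes through its home, so at most one of its gates is occupied. The unoccupied gates are thus the start of at least $1/6$ flow. Choose the primary route from this flow.

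Suppose $G$ has a fork. Routes stop at the fork, so none enters a gate of $G$ below it from above. Under each heavy child, the gates of $G$ are therefore unoccupied and are the start of more than $1/6$ flow. Choose one route under each heavy child.

A route starting at an unoccupied gate $L$ is disjoint from all earlier routes. An earlier route meeting it would have to start at a gate strictly below $L$. Such a gate belongs to a group whose home is $L$ or lower, and that group is processed later.

It remains to control the weights. Each choice has its own *pool*, consisting of the routes that start at the relevant gates, and the pools are disjoint. Let $X_i$ be the weight chosen so far in scenario $i$, divided by $\Lambda$. Let $Y_i=\sum_\pi p_\pi w_i(\pi)/\Lambda$, summed over the pools not yet used. With $\tau=\ln\ln M$, consider

$$\Psi=\sum_i\exp\big(\tau X_i+6(e^\tau-1)Y_i\big).$$

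If we draw from the available flow in proportion to $p$, route $\pi$ has probability at most $6p_\pi$. All routes are safe, and $e^{\tau x}\le1+(e^\tau-1)x$ on $[0,1]$. So this draw does not increase $\Psi$ in expectation. We choose a route that does not increase it.

Initially $Y_i\le1$. At the end, therefore, $X_i\le(\ln m+6e^\tau)/\tau\le\beta$. ∎

Call a node *marked* if it lies on a chosen route. For each fork, designate one group whose fork it is.

Each group $G$ now deletes one token. It first follows its primary route. Whenever the current route ends at a fork, it continues along the spare route of that fork's designated group. Eventually it reaches a singleton, and it deletes that token.

A fork ends at most one chosen route, so each route is followed by at most one group. The deleted tokens are therefore distinct, and exactly $k$ tokens *survive*.

### 2.5 Distances in the Rounded Solution

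**Lemma 2.5.**

(a) A cluster $L$ contains at least $t_L$ survivors if it is unmarked, and at least $t_L-1$ if it is marked.

(b) For all $v$ and $s$, the set $T(v,3s)$ contains at least $\nu(T(v,s))-2$ survivors.

*Proof.* The *trail* of a group is the tree path from its home to its deleted token, excluding the home. A trail consists of chosen routes and their *approaches*. The approach of a primary route consists of the nodes strictly between its group's home and its start. The approach of a spare route consists of the nodes strictly between the fork and its start.

The nodes of an approach are heavy for the group that chose the route, and the two approaches of one group are disjoint. So a node lies on at most one approach, and only if it is heavy. It lies on at most one chosen route, and only if it is marked.

The number of survivors in $L$ is $b_L$ minus the number of trails through $L$. This proves (a), and also shows that at most two trails pass through any node.

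For (b), let $U=T(v,s)$, and let $U^+$ be the union of the nodes of diameter at most $2s$ that meet $U$. Then $U\subseteq U^+\subseteq T(v,3s)$. Since $\nu(U^+)\ge\nu(U)$, it suffices to show that at most two groups disjoint from $U^+$ delete a token of $U^+$.

Let $G$ be such a group, and let $X\subseteq U^+$ be the maximal node of diameter at most $2s$ containing its deleted token. The gate at which the primary route of $G$ starts contains that token and meets $G$. So this gate strictly contains $X$. It is therefore a cluster of diameter greater than $2s$ that meets $U$, and hence it contains $U$.

It follows that the trail of $G$ passes through the smallest node that contains $U$ and has diameter greater than $2s$. This node does not depend on $G$, and it lies on at most two trails. ∎

**Lemma 2.6.** If $T(v,s')\setminus T(v,s)$ has at least $8$ tokens, then $\nu(T(v,161s'))\ge\nu(T(v,s))+3$.

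*Proof.* Call a group *new* if it meets $T(v,s')$ but not $T(v,s)$. Take the round with $s'<\rho\le20s'$. All tokens of $T(v,s')$ exist before this round, and after its Step 1 at most one live group meets them.

So all new groups but at most one are already settled at that point, and are connected by hops of length at most $160s'$. If such a group has only one token in $T(v,s')$, add a neighbouring token of the group.

This gives a set $U$ with $T(v,s')\subseteq U\subseteq T(v,161s')$ and $q:=|U\setminus T(v,s)|\ge8$. There are at most $q/2+1$ new groups. Hence $\nu(U)-\nu(T(v,s))\ge q/2-1\ge3$. ∎

To obtain distinct facilities, take the survivors in any order and place each at the unoccupied vertex nearest to its anchor. Let $F$ be the resulting $k$-set, and let $\mathcal E$ be the set of marked clusters.

**Lemma 2.7.** There is an absolute constant $K$ such that, for all $v\in V$, $1\le h\le k$ and $s\ge R_h(v)$:

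> $(\star)$ Either $d_h(v,F)\le Ks$, or some $L\in\mathcal E$ has $t_L=h$, $\lambda_L>s$ and $d(v,a_L)\le\min(Ks,\lambda_L/2)$.

*Proof.* We may assume $s\ge\rho_0$. The statement for $\rho_0$ implies it for smaller $s$, because a distance in $V$ that is at most $K\rho_0$ is zero.

First suppose that $h$ survivors lie within some distance $s'\ge s$ of $v$. Since $y\le1$, the ball $B(v,s')$ has at least $h$ vertices. Either all its vertices are in $F$, or each of the $h$ survivors was placed within $2s'$ of its anchor. In both cases $d_h(v,F)\le3s'$. So the first alternative follows if we find $h$ survivors within distance $O(s)$.

Take the round with $s\le\rho<20s$, and put $s_j=18\rho\cdot10^{4j}$ for $0\le j\le8$. Lemma 2.1(b) gives $\nu(T(v,s_0))\ge h-1$. Also $T(v,s_0)\ne\emptyset$, by Lemma 2.1(a) and Step 4.

Suppose $T(v,s_{j+1})\ne T(v,s_j)$ for all $j<8$. By Lemmas 2.6 and 2.5(b), at least $(h-1)+3-2=h$ survivors lie within $483s_8$ of $v$.

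Otherwise let $L=T(v,s_j)=T(v,s_{j+1})$. If $L=C$, it contains all $k$ survivors. If not, $L$ is a cluster with $\lambda_L>9s_j$ and $d(v,a_L)\le s_j$. Then $B(v,s)\subseteq B_L$, and (2.3) gives

$$h-1/6\le y(B_L)<t_L+5/6 .$$

So $t_L\ge h$. By Lemma 2.5(a), $L$ contains $h$ survivors unless $t_L=h$ and $L$ is marked. That exception is the second alternative. ∎

### 2.6 Proof of Theorem 1.1

Let $w_{iL}$ be $\lambda_L/4$ times the total weight of the clients $(v,r,\omega)\in S_i$ with $d(v,a_L)\le\lambda_L/2$ and $r\ge t_L$.

For such a client and for $s\in(\lambda_L/4,\lambda_L/2]$, we have $B(v,s)\subseteq B_L$. For a fixed client these intervals are disjoint, by (2.2). The integral formula therefore gives, for every $k$-set $F'$,

$$\sum_Lw_{iL}\,s_L(F')\le\Phi_i(F').\tag{2.6}$$

For the rounded solution, apply $(\star)$ to each client and each $h\le r$. Take $s$ to be the maximum of $R_h(v)$ and all $\lambda_L$ with $L\in\mathcal E$, $t_L=h$ and $d(v,a_L)\le\lambda_L/2$. The second alternative is then impossible. A client charges a cluster $L$ only for $h=t_L$, so (2.1) gives

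$$\Phi_i(F)\le6K\Big(g_i(y)+\sum_{L\in\mathcal E}w_{iL}\Big).\tag{2.7}$$

Given a guess $\Lambda$, run the ellipsoid method over $y$. First check that $y$ is a fractional solution with $g_i(y)\le\Lambda$ for all $i$, and return a violated inequality if it is not. Then build the cluster tree and test (2.5).

If (2.5) is feasible, Lemma 2.4 and (2.7) give a solution of cost $O(\beta\Lambda)$, and we stop.

If it is infeasible, a basic Farkas certificate gives a linear inequality that $y$ violates. This inequality holds for every vector that makes the same system feasible. By (2.6) and Lemma 2.3, it holds for $\mathbf 1_{F'}$ whenever $F'$ has robust cost at most $\Lambda$.

All these inequalities have bit length polynomial in the input, independently of $y$. So after polynomially many steps the ellipsoid method either stops with a solution or certifies that the returned inequalities are inconsistent [10]. The latter is impossible when $\Lambda\ge\mathrm{Opt}$.

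Start with $\Lambda$ so small that the bound $O(\beta\Lambda)$ is below every possible positive cost, and double it until the method succeeds. This gives an $O(\beta)$-approximation. ∎

## 3 A General Framework for Robust Problems

Sections 2.2–2.5 never refer to the objective. We now state what Section 2.6 needed from it.

A *ball system* is a family of balls $B_L=B(a_L,\lambda_L)$ with integer targets $t_L$, in which any two balls are either disjoint or related as in (2.2). We assume that positive objective values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the input size.

**P1 (Relaxation).** For each scenario there is a function $g_i$ on fractional solutions with $g_i(\mathbf 1_F)\le\Phi_i(F)$ for every $k$-set $F$. It is the optimal value of an explicit polynomial-size linear minimization program whose right-hand side is affine in $y$.

**P2 (Locality).** Given a ball system, we can compute weights $w_{iL}\ge0$ in polynomial time such that:

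(a) $\sum_Lw_{iL}s_L(F)\le\Phi_i(F)$ for every $k$-set $F$;

(b) whenever $y$, $F$ and a subfamily $\mathcal E$ satisfy $(\star)$ for all $v$, $h$ and $s\ge R_h(v)$, we have $\Phi_i(F)\le\alpha\big(g_i(y)+\sum_{L\in\mathcal E}w_{iL}\big)$.

*Proof of Theorem 1.2.* For the robust version, repeat Section 2.6 with (P2) in place of (2.6) and (2.7). By (P1) and LP duality, we can separate over the constraints $g_i(y)\le\Lambda$.

Both properties are preserved by nonnegative combinations of objectives. So the stochastic version is a robust instance with one scenario, and its ratio is $O(\alpha)$. ∎

## 4 Applications to Location Problems

### 4.1 The k-Tree Problem

Here $\Phi(F\mid S)$ is the minimum length of a forest on $S\cup F$ that connects every client to $F$. Using other points of $V$ as Steiner points saves at most a factor of $2$, by doubling and shortcutting. We fix a scenario and drop its index.

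Let $g(y)$ be the minimum of $\sum_ed(e)x_e$ over edge capacities $x\ge0$ under which each client, separately, can send out one unit of flow. Vertex $u$ may absorb at most $y_u$ of this flow. Then (P1) holds. Every set $A$ containing a client satisfies $x(\delta(A))\ge1-y(A)$, where $\delta(A)$ is the set of edges leaving $A$.

**Lemma 4.1.** If $d(v,W)\le KR_1(v)$ for all $v\in S$, then $\Phi(W\mid S)\le12(K+1)g(y)$.

*Proof.* Run Kruskal's algorithm on $S$, adding an edge of length $r$ at time $r$. Let $\ell(Q)$ be the length of the tree on a component $Q$. Call $Q$ *active* at time $r$ if $d(Q,W)>K(\ell(Q)+r)$. Once a client's component is inactive, it remains so. Let $I$ be the integral over time of the number of active components.

For a component $Q$ at time $r$, the quantity $\ell(Q)+r$ equals the integral, up to time $r$, of the number of components inside $Q$. Clients become inactive in two ways.

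- A component $Q$ is inactive although all its predecessors were active. Buy its tree and a shortest edge to $W$, at cost at most $(K+1)(\ell(Q)+r)$.
- An active component $Q$ merges with an inactive one. Buy its tree and the merging edge, at cost $\ell(Q)+r$.

These components partition $S$, so $\Phi(W\mid S)\le(K+1)I$.

For an active $Q$ at time $2s$, let $A=\{u:d(u,Q)\le s\}$. For $v\in Q$, the set $A$ lies in a ball around $v$ of radius less than $R_1(v)$. Hence $x(\delta(A))\ge1/6$.

Now fix an edge $uu'$. The point $u$ belongs to such a set only if $s\ge d(u,S)$. Once $2s\ge d(u,S)+d(u,u')+d(u',S)$, a set containing $u$ also contains $u'$. Adding the symmetric bound, the number of these sets crossed by $uu'$ integrates over $s$ to at most $d(u,u')$. Thus $g(y)\ge I/12$. ∎

**Lemma 4.2 (Property P2 for $k$-Tree).** Set $w_L=\lambda_L/12$ if $t_L=1$ and $B(a_L,\lambda_L/2)$ contains a client, and $w_L=0$ otherwise. These weights satisfy (P2) with $\alpha=O(1)$.

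*Proof.* For (a), let $\psi_L(u)$ be $d(u,a_L)$ clipped to the interval $[\lambda_L/2,\lambda_L]$. We claim that

$$\sum_L(\psi_L(u')-\psi_L(u))^+\le3d(u,u').$$

Only balls containing $u$ contribute, and they form a chain. Among those that also contain $u'$, only the smallest can contribute, and it contributes at most $d(u,u')$. Among the rest, the largest, say $B_L$, contributes at most $d(u,u')$. If there are smaller ones, then (2.2) gives $d(u,u')\ge\lambda_L/2$, which exceeds the sum of their radii. This proves the claim.

If $w_Ls_L(F)>0$, the forest contains a path along which $\psi_L$ rises by $\lambda_L/2$. Applying the claim in both directions to every forest edge gives $\sum_Lw_Ls_L(F)\le\Phi(F\mid S)$.

For (b), let $\mathcal E'$ consist of those $L\in\mathcal E$ with $t_L=1$ for which some client $v$ has $d(v,a_L)\le\lambda_L/2$ and $R_1(v)\le\lambda_L$. Put $W=F\cup\{a_L:L\in\mathcal E'\}$. By $(\star)$ with $s=R_1(v)$, Lemma 4.1 applies to $W$.

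For $L\in\mathcal E'$, apply $(\star)$ to its client with $s=\lambda_L$. It shows that $a_L$ is within $(K+1)\lambda_L$ of $F$, or of the center of a strictly larger ball in $\mathcal E'$. Adding these edges connects $W$ to $F$ at cost $O(\sum_{L\in\mathcal E}w_L)$. Removing Steiner points completes the proof. ∎

Doubling the trees gives the same ratios, up to a factor of $2$, for the $k$-person TSP problem of [1].

### 4.2 Powers of Distances

Fix an integer $q\ge1$, and let a client pay $\omega\sum_{h\le r}d_h(v,F)^q$. In the definition of $g_i$, replace $ds$ by $qs^{q-1}ds$. Then (2.1) holds with $R_h(v)^q$ in place of $R_h(v)$. In the weights of Section 2.6, replace $\lambda_L/4$ by $(\lambda_L/2)^q-(\lambda_L/4)^q$. The proofs of (2.6) and (2.7) now give (P2) with $\alpha=2^{O(q)}$. This completes the proof of Theorem 1.3.

## 5 The Limit of the Projection Property

A nonincreasing objective has the *$\alpha$-projection property* of [1] if the following holds. For every $k$-set $F^*$ and every set $F$ with $|F|>k$, some $Q\subseteq F$ with $|Q|\le k$ satisfies

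$$\sum_{x\in F\setminus Q}\big(\Phi(F\setminus\{x\})-\Phi(F)\big)\le\alpha\,\Phi(F^*).$$

*Proof of Theorem 1.4.* Let $k$ be even, let $n=64k$, and let $Z$ be a uniformly random $k$-set. Let $e(F)$ be

$$|F|-k+2\big(|F\cap Z|-k/2\big)^+$$

clipped to $[0,k]$. Put $\Phi(F)=1+H_k-H_{e(F)}$, where $H_j$ is the $j$-th harmonic number. This function is nonincreasing and at least $1$, and $\Phi(Z)=1$.

Suppose $|F|=k+s$ with $s\ge1$. Removing one point lowers the unclipped expression by at most $3$, and leaves it at least $s-1$. So $\Phi$ rises by at most $3/s$, and any $k$-set $Q\subseteq F$ witnesses the $3$-projection property.

A query with $|F|\ge2k$ always returns $1$. A smaller query returns a value depending only on $|F|$, unless $|F\cap Z|>k/2$. For a fixed $F$, that event has probability at most $2^{2k}64^{-k/2}=2^{-k}$.

Fix the algorithm's random bits, and run it on the answers that depend only on $|F|$. Take a union bound over its $2^{o(n)}$ queries and its output. With probability $1-o(1)$ this run agrees with the true one, and the output costs $1+H_k=\Omega(\log n)$. ∎
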